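# Limits of Local Ratio and Dynamic Programming for Convex Recoloring of Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the *minimum convex recoloring problem* we must change the colors of a minimum weight set of vertices in an $n$-vertex tree so that every color class becomes connected. Bar-Yehuda, Feldman, and Rawitz obtained a $(2+\varepsilon)$-approximation by following a local ratio phase with an exact dynamic program. Their recurrence is *pure*: it applies only minima and additions to the weights. We determine, with no complexity assumptions, how far these two tools can go.

Our main result is that the approximation threshold of pure dynamic programming is exactly $3/2$, where a program may estimate the optimum multiplied by a fixed scale of at most $2^{n^{o(1)}}$. Ratio $3/2$ is attained on trees with $O(n^2)$ operations. Ratio $3/2-\varepsilon$ requires $2^{n^{1-o(1)}}$ operations, and $2^{\Omega(n)}$ at constant scale, even on strings in which every color appears twice.

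We also show that local ratio steps followed by an exact pure program need $2^{\Omega(n)}$ operations to certify ratio $2-\varepsilon$, even if minimality is used. On trees of maximum degree three in which no vertex separates more than $m$ colors, exact pure programs may need $\Omega(3^m)$ operations, which matches the known base. Finally, ratio $20/19-\varepsilon$ is NP-hard.

## 1 Introduction

**Problem statement and motivation.** Let $T=(V,E)$ be a tree with $n$ vertices, let $C$ be a coloring of $V$ with $n_c$ colors, and let $w$ be a non-negative weight function on $V$. A coloring is *convex* if each of its color classes induces a subtree. The *minimum convex recoloring problem* asks for a convex coloring that disagrees with $C$ on a set of minimum weight. When $T$ is a path we call the instance a *string*. The problem comes from phylogenetics, where the colors are the states of a character and the optimum measures how much data must be revised before the character fits the tree.

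The approximation algorithms for this problem rely mainly on local ratio and dynamic programming, and they stop at ratio 2 even on strings. We ask whether these tools can do better, and by how much.

**Previous Results.** Moran and Snir introduced the problem and proved it NP-hard on strings [18]. They gave a 2-approximation for strings and a 3-approximation for trees [17]. Bar-Yehuda, Feldman, and Rawitz [2] improved the latter to $2+\varepsilon$, which is the best published ratio that we know of. They also gave a 2-approximation for strings based on inclusion-minimal solutions, and suggested minimality as a route to better ratios on trees. Kammer and Tholey [12] extended the ratio $2+\varepsilon$ to bounded treewidth. Ratios below 2 are known for unit weights when each color appears at most twice [3]. Dondi and Sikora [6] proved APX-hardness of the maximization version on strings.

The exact algorithm of [2] enumerates, at every vertex $v$, the ways of distributing the colors separated by $v$ among the subtrees around $v$. If $v$ has degree three and separates $m$ colors, there are up to $3^m$ ways. Ponta, Hüffner, and Niedermeier [19] gave algorithms exponential in the total number of colors, with base 3 for arbitrary weights and base 2 for small integer weights.

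Lower bounds for pure dynamic programs, or $(\min,+)$ circuits, go back to Jerrum and Snir [9]. Recent bounds for exact computation concern width parameters [13, 15] and circuits with scalar multiplications [8]. For approximate minimization, Jukna and Seiwert [11] showed that the monotone Boolean complexity of testing feasibility is a lower bound. This gives only a polynomial bound here, since feasibility on a string is expressed by a monotone 3-CNF formula. Jukna [10] separated exact computation from monotone Boolean computation. Limitations of local ratio for other problems were studied by Borodin, Cashman, and Magen [4].

**Our Results.** A pure program is *$r$-approximate at scale $\lambda$* if its value always lies between $\lambda\,\mathrm{OPT}$ and $r\lambda\,\mathrm{OPT}$. The usual definition [11] has $\lambda=1$. A larger scale lets a recurrence charge fractions of weights.

We first give a $3/2$-approximate pure program with $O(n\,n_c)$ operations. Its scale is 2 on trees and 1 on strings, and a recoloring can be traced back from it.

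Our main result is a matching lower bound. For fixed $\varepsilon>0$ and $n$ at least polylogarithmic in $\Lambda$, some string with two vertices of each color requires size $2^{\Omega(n/\log^{11}(2\Lambda))}$ for ratio $3/2-\varepsilon$ at every scale up to $\Lambda$. The program may be designed for this one string. We do not know whether the restriction on the scale can be removed.

Next, we extend these strings so that no local ratio step with ratio $2-\varepsilon$ applies to them, even with respect to minimal solutions. Hence the ratios $2+\varepsilon$ and 2 of [2] cannot be lowered to any constant below 2 by local ratio steps followed by an exact pure program of subexponential size. If the program is allowed to be approximate, the limit is $3/2$.

We also construct trees of maximum degree three on which the exact algorithm of [2] takes $O(m3^m)$ time, while every exact pure program has size $\Omega(3^m)$. Here each vertex separates at most $m+O(1)$ colors.

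These bounds do not apply to other methods, such as rounding a linear program. For arbitrary polynomial time algorithms we prove that ratio $20/19-\varepsilon$ is NP-hard, even on strings with unit weights.

**Overview.** Section 2 defines the model. Section 3 gives the upper bound of $3/2$, and Section 4 the lower bound. Section 5 deals with local ratio, Section 6 with exact programs, and Section 7 with NP-hardness.

## 2 Preliminaries

In this section we restate the problem in terms of covers and define pure programs. Logarithms are to base 2.

### 2.1 Covers

For $K\subseteq V$, the *hull* of a color $c$ is the smallest subtree containing the vertices of $K$ that have color $c$. The set $K$ is *convex* if these hulls are pairwise disjoint, and its complement is then called a *cover*. Disjoint hulls can be grown into a partition of $T$ into subtrees. Hence the optimum, denoted $\mathrm{OPT}(w)$, is the minimum weight of a cover [2].

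Following [2], a vertex $v$ *separates* a color if this color appears in at least two components of $T\setminus v$. We write $\Sigma_v$ for the number of colors separated by $v$. We write $\Pi_v$ for the product, over these colors, of the number of components in which they appear.

### 2.2 Pure Programs

**Definition 1.** A *pure program* for $(T,C)$ is a circuit whose inputs are the weights $w(v)$ and the constant 0, and whose gates compute the minimum or the sum of two earlier nodes. Its *size* is its number of nodes. A program with output $F$ is *$r$-approximate at scale* $\lambda\ge1$ if
$$\lambda\,\mathrm{OPT}(w)\le F(w)\le r\lambda\,\mathrm{OPT}(w)\qquad\text{for every } w\ge0 .$$
It is *exact* if this holds with $r=\lambda=1$.

A *derivation* is a tree obtained by unfolding the circuit from its output, following one predecessor of every minimum gate and both predecessors of every sum gate. Its *vector* $a\in\mathbb N^V$ counts the leaves labeled by each vertex. Induction on the circuit gives the following.

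**Observation 1.** *$F(w)$ is the minimum of $a\cdot w$ over the vectors $a$ of all derivations.*

## 3 A 3/2-approximate Dynamic Program

In this section we allow a color to occupy several subtrees, but each subtree pays for all the vertices of its color that it misses. These payments resemble the penalties of Moran and Snir [17], and the recurrence is in the style of Sankoff [20].

Let $\mathcal P$ be a partition of $T$ into subtrees, called *blocks*, each labeled by a color. Let $\mathrm{rec}(\mathcal P)$ be the weight of the vertices whose color differs from the label of their block. For a block $B$ labeled $c$, let $\mathrm{out}(B)$ be the weight of the vertices of color $c$ outside $B$. Define
$$\Phi(\mathcal P)=2\,\mathrm{rec}(\mathcal P)+\sum_{B\in\mathcal P}\mathrm{out}(B).$$

**Lemma 1.** *Every $\mathcal P$ yields a cover of weight at most $\Phi(\mathcal P)/2$, and some $\mathcal P$ satisfies $\Phi(\mathcal P)\le3\,\mathrm{OPT}(w)$.*

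*Proof.* For the second claim, take the blocks of an optimal convex recoloring. Each label is used at most once, so $\sum_B\mathrm{out}(B)\le\mathrm{rec}(\mathcal P)=\mathrm{OPT}(w)$.

For the first claim, consider a color $c$ of total weight $W$. If no block is labeled $c$, we put all its vertices in the cover, and $c$ contributes $2W$ to $\Phi$. Otherwise, let $x_1\ge\dots\ge x_j$ be the weights of the $c$-colored vertices in the blocks labeled $c$, and let $x=\sum_i x_i$. We keep only the $c$-colored vertices of the first block, at a cost of $W-x_1$. Since $x-x_1\le(j-1)x/j$, we have $(j-1)x\ge2(x-x_1)$. Hence the contribution of $c$ to $\Phi$ is
$$2(W-x)+\sum_i(W-x_i)\ \ge\ 2(W-x)+(j-1)x\ \ge\ 2(W-x_1).$$
The kept vertices form a convex set because the blocks are disjoint. ∎

**Theorem 1.** *Every colored tree has a $3/2$-approximate pure program of size $O(n\,n_c)$ at scale 2, and a $3/2$-approximate cover can be found in $O(n\,n_c)$ time. For strings, scale 1 suffices.*

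*Proof.* Root $T$. Let $I(v,c)$ and $J(v,c)$ be the weights of the $c$-colored vertices inside and outside the subtree of $v$. Prefix and suffix sums over the children of each vertex give all these values with $O(n\,n_c)$ additions.

If a block $B$ has label $c$ and top vertex $v$, then $\mathrm{out}(B)=J(v,c)+\sum_u I(u,c)$, where $u$ ranges over the vertices outside $B$ whose parent is in $B$. Thus $\min\Phi$ is the value of $R$ at the root, where
$$R(v)=\min_c\,\{R(v,c)+J(v,c)\},$$
$$R(v,c)=2w(v)\cdot[C(v)\ne c]+\sum_{u\text{ child of }v}\min\{R(u,c),\ I(u,c)+R(u)\}.$$
Lemma 1, applied to a partition traced back from the recurrence, proves the claims for trees.

On a string, let $\Phi_{\to}$ be $\mathrm{rec}(\mathcal P)$ plus, for each block $B$, the part of $\mathrm{out}(B)$ that lies to the right of $B$. Define $\Phi_{\leftarrow}$ symmetrically. Keeping the leftmost block of every color shows that $\Phi_\to\ge\mathrm{OPT}$, and likewise $\Phi_\leftarrow\ge\mathrm{OPT}$. Since $\Phi_\to+\Phi_\leftarrow=\Phi$, the smaller of their two minima is at most $\frac32\mathrm{OPT}$. To compute these minima, root the string at an end, replace $2w(v)$ by $w(v)$, and omit either $I$ or $J$. ∎

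## 4 Lower Bound for Approximate Programs

In this section we prove that the ratio in Theorem 1 is optimal.

**Theorem 2.** *For every $\varepsilon\in(0,1/2]$ there are constants $c_1,c_2>0$ with the following property. For every $\Lambda\ge1$ and $n\ge c_1\log^{16}(2\Lambda)$ there is a string with at most $n$ vertices, in which each color appears twice, such that every $(3/2-\varepsilon)$-approximate pure program at a scale $\lambda\le\Lambda$ has size at least $2^{c_2n/\log^{11}(2\Lambda)}$.*

The string encodes an expander, and each cut of the expander gives a weight function. We split the optimal derivations for these weights into fragments. In a small program, many different cuts have interchangeable fragments. We show that this forces the program to pay about $3\lambda/2$ for a typical cut edge, whose true scaled cost is $\lambda$.

### 4.1 The String

Let $\eta=\varepsilon/14$. For a positive integer $k$ define
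$$\theta=\frac\eta k,\qquad h=\Big\lceil\frac{6k^2}{\eta^3}\Big\rceil,\qquad d=h^2,\qquad \sigma=\frac{\eta^2}{32h^3},\qquad \beta=\Big(\frac\sigma4\Big)^2 .$$
We fix the least $k$ for which $(2/3)^k\Lambda/\eta\le\beta$. Since $1/\beta=O(k^{12})$, we have $k=O(\log 2\Lambda)$. Here and below, hidden constants depend on $\varepsilon$. Let $N$ be the largest even integer with $(d+2)N\le n$. For a suitable $c_1$ we have $N\ge1/\beta$.

Marcus, Spielman, and Srivastava [16] proved that for every $d\ge3$ and every even $N$ there is a $d$-regular bipartite multigraph on $N$ vertices whose second largest eigenvalue is at most $2\sqrt{d-1}$. Let $G$ be such a graph, with vertex set $U$.

**Observation 2.** *If a set $E'$ of edges of $G$ touches at most $N/h$ vertices, then for every $b:U\to\mathbb R_{\ge0}$,*
$$\sum_{uv\in E'}\min\{b(u),b(v)\}\le2h\sum_{u\in U}b(u).$$

*Proof.* By the eigenvalue bound, a set $Z$ of at most $N/h$ vertices spans at most $\frac12(d|Z|^2/N+2h|Z|)\le2h|Z|$ edges. Apply this to the set of touched vertices with $b(u)>t$, and integrate over $t\ge0$. ∎

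The colors of our string $S$ are the vertices and edges of $G$. For every $u\in U$ we form a *segment*. It starts with a vertex of color $u$, which we also call $u$. It continues with one vertex of color $e$ for each edge $e$ incident to $u$, and it ends with a second vertex $\bar u$ of color $u$. The string $S$ is the concatenation of the segments.

For a vector $a$ and an edge $e$, let $a(e)$ be the sum of the coordinates of the two vertices of color $e$. For $u\in U$, $a(u)$ is the coordinate of the single vertex $u$. A derivation is *clean* if none of its leaves is labeled by a vertex $\bar u$.

Fix an $r$-approximate program for $S$ of size $s$ at scale $\lambda\le\Lambda$, where $r=3/2-\varepsilon$.

**Lemma 2.** *For every edge $e=uv$, the vector of every clean derivation satisfies $a(e)\ge\lambda$ and $a(e)+a(u)+a(v)\ge2\lambda$.*

*Proof.* Give weight 2 to the last vertex of every segment, weight 1 to the two vertices of color $e$, weight $t\in\{0,1\}$ to $u$ and $v$, and weight 0 to the rest. It suffices to show that $\mathrm{OPT}\ge1+t$. Consider a cover that contains no last vertex. Some last vertex lies between the two vertices of color $e$, so the cover contains one of the two. The other lies, say, between $u$ and $\bar u$, so the cover contains it or $u$. ∎

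For $Y\subseteq U$, let $\delta(Y)$ be the set of edges with exactly one endpoint in $Y$. Let $\gamma=2\eta d$.

**Lemma 3.** *For every $Y\subseteq U$ there is a clean derivation $D_Y$ whose vector $a^Y$ satisfies $a^Y(u)=0$ for all $u\in U\setminus Y$, and*
$$\sum_{e\in\delta(Y)}a^Y(e)+\gamma\sum_{u\in U}a^Y(u)\ \le\ r\lambda\,\big(|\delta(Y)|+\gamma|Y|\big).\tag{1}$$

*Proof.* Give weight $\gamma$ to each $u\in Y$, and a very large weight to each $u\in U\setminus Y$ and each $\bar u$. Give the vertices of color $e$ weight 1 if $e\in\delta(Y)$, and 0 otherwise.

Delete the vertices $u\in Y$, the vertices of weight 0, and the interior of the segment of every $u\notin Y$. What remains is convex, so $\mathrm{OPT}\le|\delta(Y)|+\gamma|Y|$. Let $D_Y$ be an optimal derivation. It has no leaf of very large weight, and it satisfies (1). ∎

### 4.2 Fragments and Classes

A *fragment* is like a derivation, except that it may start at any node of the program, and some of its branches may stop early, at *holes*. Its *type* consists of the program node at its root and the multiset of program nodes at its holes. Holes contribute nothing to its vector. *Splitting* a fragment at one of its nodes gives two fragments: the subtree at this node, and the remainder, which has a new hole. We use balanced splitting, as in depth reduction for arithmetic circuits [21].

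Call a leaf *marked* if it is labeled by some $u\in U$. By (1), $D_Y$ has at most $r\lambda N(1+\frac1{4\eta})\le\Lambda N/\eta$ marked leaves. A fragment with $j\ge2$ marked leaves can be split so that each side gets at most $2j/3$ of them: descend into the child with more marked leaves until at most $2j/3$ remain. A fragment with $j\le1$ is split at its root.

We split every $D_Y$ recursively for $k$ rounds. This gives a fragment $D_{Y,z}$, with vector $a^Y_z$, for each binary word $z$ of length at most $k$. We have $a^Y_z=a^Y_{z0}+a^Y_{z1}$, and $D_{Y,z}$ has at most $|z|$ holes. By the choice of $k$ and $N$, it has at most $\beta N$ marked leaves when $|z|=k$.

For $|z|<k$, the *record* of $Y$ at $z$ is the pair of types of $D_{Y,z0}$ and $D_{Y,z1}$. When $|z|=k-1$, the record also lists, for each of these two fragments, the set of labels of its marked leaves.

Given the type of $D_{Y,z}$, the two new types are determined by a program node and a subset of the holes. Also, $U$ has at most $2^{2\sqrt\beta N}$ subsets of size at most $\beta N$. Hence the number of possible records is at most $L_z$, where $L_z=s2^k$ for $|z|<k-1$ and $L_z=s2^k2^{\sigma N}$ for $|z|=k-1$.

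**Definition 2.** A *class at $z$* is a maximal family $A$ of sets $Y$ that have the same records at all proper prefixes of $z$. If $|z|<k$, the record at $z$ partitions $A$ into *cells*, and each cell is a class at both $z0$ and $z1$. A cell $B$ is *large* if $|B|\ge\theta|A|/L_z$. The unique class at the empty word is *live*, and so is every large cell of a live class.

The fragments $D_{Y,z}$ with $Y\in A$ all have the same type. The cells of $A$ that are not large contain at most $\theta|A|$ sets in total.

From now on we assume, for the sake of contradiction, that
$$k\log(s2^k/\theta)\le\sigma N.\tag{2}$$
Every live class then has at least $2^{N-2\sigma N}$ members.

An edge $uv$ is *biased* in a family $A$ if, for a uniformly random $Y\in A$, one of the four values of $Y\cap\{u,v\}$ has probability outside $[\frac{1-\eta}4,\frac{1+\eta}4]$. The next lemma is a standard entropy argument (see, e.g., [5]).

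**Lemma 4.** *The edges that are biased in a live class touch at most $N/h$ vertices.*

*Proof.* Take a maximal matching of biased edges, of size $j$. By Pinsker's inequality, $Y\cap\{u,v\}$ has entropy at most $2-\eta^2/8$ for each biased edge $uv$. Subadditivity of entropy gives $N-2\sigma N\le N-j\eta^2/8$, so $j\le N/(2h^3)$. Every endpoint of a biased edge is a neighbor of one of the $2j$ matched vertices. There are at most $2jd\le N/h$ such neighbors. ∎

### 4.3 The Cost of an Edge

Fix an edge $e=uv$. For a class $A$ at $z$ define
$$\mu_z(A)=\tfrac12\min a(e)+\tfrac12\min\big(a(e)+a(u)+a(v)\big),$$
where both minima range over all clean fragments of the type shared by the $D_{Y,z}$, $Y\in A$.

**Observation 3.**

1. *The class at the empty word has $\mu\ge3\lambda/2$.*
2. *$\mu_z(A)\le\mu_{z0}(B)+\mu_{z1}(B)$ for every cell $B$ of $A$.*
3. *$\mu_z(A)\le a^Y_z(e)+a^Y_z(u)+a^Y_z(v)$ for every $Y\in A$.*

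The first item is Lemma 2, and the third is immediate. The second holds because any two clean fragments of the recorded types can be glued into a clean fragment of the original type.

For a family $B$, let $B^*=\{Y\in B:e\in\delta(Y)\}$, and for $x\in U$ put
$$f_z(B)=\sum_{Y\in B^*}a^Y_z(e),\qquad g_z(B,x)=\sum_{Y\in B^*}a^Y_z(x),\qquad b_z(B,x)=\sum_{Y\in B}a^Y_z(x).$$
Let $t_z(B)=g_z(B,u)+g_z(B,v)$. Note that $g_z\le b_z$, and that $b_z$ does not depend on $e$.

**Lemma 5.** *If $e$ is not biased in a class $A$ at $z$, then*
$$(1-\eta)\,|A^*|\,\mu_z(A)\le f_z(A)+\min\{g_z(A,u),g_z(A,v)\}.$$

*Proof.* Let $Y\in A^*$. If $v\in Y$, bound the first minimum in $\mu_z(A)$ by $a_z^Y(e)$. If $u\in Y$, then $a^Y_z(v)=0$, so the second minimum is at most $a^Y_z(e)+a^Y_z(u)$. Each case occurs for at least $(1-\eta)|A^*|/2$ sets $Y$. Summing over $A^*$ gives the bound with $g_z(A,u)$. The bound with $g_z(A,v)$ is symmetric. ∎

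Lemma 5 is useful when the fragments pay for one endpoint of $e$ much less than for the other. We keep splitting until this happens, and we incur an error if $e$ becomes biased first. For a live class $A$ at $z$, set $\mathrm{err}_z(A)=0$ if $|z|=k$. Otherwise, set
$$\mathrm{err}_z(A)=\frac{3}{\eta\theta}\min\{b_z(A,u),b_z(A,v)\}\sum_{\substack{B\text{ large}\\ e\text{ biased in }B}}\frac{|B|}{|A|}\ +\sum_{B\text{ large}}\big(\mathrm{err}_{z0}(B)+\mathrm{err}_{z1}(B)\big),$$
where $B$ ranges over cells of $A$. Let $\rho_j=(1-\eta)(1-4\theta)^{k-j}$.

**Lemma 6.** *If $A$ is a live class at $z$ and $e$ is not biased in $A$, then*
$$\rho_{|z|}\,|A^*|\,\mu_z(A)\le f_z(A)+\eta\,t_z(A)+\mathrm{err}_z(A).$$

*Proof.* We use downward induction on $|z|$. If $\min\{g_z(A,u),g_z(A,v)\}\le\eta\,t_z(A)$, the claim follows from Lemma 5.

This covers the base case $|z|=k$. Indeed, if $g_z(A,u)>0$ in that case, then $u$ belongs to the recorded set of labels. Hence $u\in Y$ for every $Y\in A$, and $e$ is biased. The same holds for $v$, so $t_z(A)=0$.

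We may therefore assume that $|z|<k$ and
$$0<t_z(A)<\min\{b_z(A,u),b_z(A,v)\}/\eta.\tag{3}$$
Call a cell $B$ *good* if it is large and
$$t_z(B)\le\frac{|B^*|}{\theta|A^*|}\,t_z(A).\tag{4}$$
By Markov's inequality, the cells that violate (4) contain at most $\theta|A^*|$ members of $A^*$. Since $e$ is not biased, $|A^*|\ge|A|/3$, so the cells that are not large contain at most $3\theta|A^*|$ members. Therefore
$$\rho_{|z|}\,|A^*|\,\mu_z(A)\le\sum_{B\text{ good}}\rho_{|z|+1}\,|B^*|\,\mu_z(A).$$

Consider the term of a good cell $B$. If $e$ is not biased in $B$, we apply Observation 3(2) and the inductive hypothesis at $z0$ and $z1$. The term is then at most
$$f_z(B)+\eta\,t_z(B)+\mathrm{err}_{z0}(B)+\mathrm{err}_{z1}(B).$$
If $e$ is biased in $B$, then by Observation 3(3), (3) and (4) the term is at most
$$f_z(B)+t_z(B)\le f_z(B)+\frac{3}{\eta\theta}\cdot\frac{|B|}{|A|}\min\{b_z(A,u),b_z(A,v)\}.$$
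Summing over the good cells proves the lemma. ∎

### 4.4 Proof of Theorem 2

No edge is biased in the class of all subsets of $U$. We apply Lemma 6 to this class and sum over all edges.

Let $Q=\sum_Y\sum_{u\in U}a^Y(u)$. Since $G$ is $d$-regular, the terms $\eta t$ add up to at most $\eta dQ$.

To bound the errors, fix a live class $A$ at $z$ and a large cell $B$ of $A$. By Lemma 4 and Observation 2,
$$\sum_{uv\text{ biased in }B}\min\{b_z(A,u),b_z(A,v)\}\le2h\sum_{u\in U}b_z(A,u).$$
The ratios $|B|/|A|$ add up to at most 1. Moreover, for each of the $k$ possible lengths of $z$, the quantities $\sum_u b_z(A,u)$ add up to at most $Q$ over all $z$ of that length and all classes $A$ at $z$. Thus the total error is at most
$$\frac3{\eta\theta}\cdot2h\cdot kQ=\frac{6hk^2}{\eta^2}\,Q\le\eta dQ.$$

Using Observation 3(1), $\gamma=2\eta d$, and (1), we obtain
$$\rho_0\cdot\frac{3\lambda}2\sum_Y|\delta(Y)|\ \le\ \sum_Y\sum_{e\in\delta(Y)}a^Y(e)+\gamma Q\ \le\ r\lambda\sum_Y\big(|\delta(Y)|+\gamma|Y|\big).$$
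The average of $|\delta(Y)|$ is $dN/4$, and the average of $\gamma|Y|$ is $\eta dN$. Since $\rho_0\ge(1-\eta)(1-4\eta)$, it follows that
$$r\ge\frac32\cdot\frac{(1-\eta)(1-4\eta)}{1+4\eta}\ge\frac32(1-9\eta)>\frac32-\varepsilon,$$
a contradiction.

Hence (2) is false, that is, $\log s>\sigma N/k-k-\log(k/\eta)$. As $N\ge16/\sigma^2$, the right-hand side is at least
$$\frac{\sigma N}{2k}=\Omega\Big(\frac n{kh^5}\Big)=\Omega\Big(\frac n{k^{11}}\Big).\qquad∎$$

## 5 Lower Bound for Local Ratio

In this section we show that local ratio steps do not help against the strings of Section 4, once these are suitably padded.

A non-zero weight function $w_1\ge0$ is *$r$-effective* if $w_1(X)\le r\,\mathrm{OPT}(w_1)$ for every inclusion-minimal cover $X$ (see [1]). Requiring this of all covers would only reduce the supply of such functions.

**Definition 3.** A *two-phase algorithm with ratio $r$* starts with any sequence of the following steps:

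- subtracting an $r$-effective function of the current instance, keeping the weights non-negative;
- uncoloring a vertex of weight zero;
- fusing two adjacent vertices of the same color.

It then evaluates a pure program for the remaining colored tree, which is either exact or $r$-approximate.

The tree algorithm of [2] has this form, with an exact program and $r=2+\varepsilon$. (Its recurrence is pure. Subtraction is used in its dynamic program only to save a factor of the degree.) The string algorithm of [2] also has this form, with $r=2$ and an empty second phase.

**Lemma 7.** *Let $S$ be a string in which each color appears twice, and let $q\ge3$. By adding $O(q^2)$ vertices with new colors at its two ends, $S$ can be extended to a string $S^+$ that has no $r$-effective function for any $r<2-4/q$. No new adjacent pair of equal colors is created.*

*Proof.* We use new colors $p_1,\dots,p_{2q}$ and $y_{j,t}$, where $0\le j\le2q$ and $1\le t\le q$. Let
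$$R_j=(y_{j-1,1}\ p_j\ y_{j,1})\,(y_{j-1,2}\ p_j\ y_{j,2})\cdots(y_{j-1,q}\ p_j\ y_{j,q}),$$
$$S^+=p_q\cdots p_1\ \ R_1\cdots R_q\ \ S\ \ R_{q+1}\cdots R_{2q}\ \ p_{2q}\cdots p_{q+1}.$$
We call the first $q$ and the last $q$ vertices *outer*. Let $V$ be the vertex set of $S^+$.

First, consider the set that consists of

- the first occurrence of every color of $S$;
- the $p_j$-vertices of $R_j$, for even $j$;
- the outer $p_j$-vertex and the $y$-vertices of $R_j$, for odd $j$.

In this set each color either appears at most once, or appears only within one $R_j$ from which nothing else was taken. So the set is convex. Its complement is convex for the same reason. Hence $\mathrm{OPT}(w_1)\le w_1(V)/2$ for every $w_1$.

Next, choose $i,t\in\{1,\dots,q\}$ uniformly at random, and let $i'=2q+1-i$. The stretch from the outer $p_i$ to the outer $p_{i'}$ is partitioned into the following intervals:

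- from the outer $p_i$ to the $t$th $p_i$ of $R_i$;
- from the first $y_{j,t}$ to the second, for $i\le j<i'$;
- the $t$th $p_j$ of $R_j$ alone, for $i<j<i'$;
- from the $t$th $p_{i'}$ of $R_{i'}$ to the outer $p_{i'}$.

Let $K$ contain, from each interval, all the vertices that have the color of its ends. Then $K$ is convex, and we claim that it is maximal. Any other vertex of the stretch lies in the hull of a color different from its own. A vertex outside the stretch has a color $p_j$ with $i<j<i'$, and the outer $p_i$ or $p_{i'}$ lies between it and the $p_j$-vertex of $K$.

A fixed vertex belongs to $K$ with probability at most $2/q$. Hence, for every non-zero $w_1$, some minimal cover $X=V\setminus K$ satisfies
$$w_1(X)\ge(1-2/q)\,w_1(V)>r\,w_1(V)/2\ge r\,\mathrm{OPT}(w_1).\qquad∎$$

**Theorem 3.** *Fix $\varepsilon\in(0,1/2]$. For all large $n$ there are strings with at most $n$ vertices on which, for any positive weights:*

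1. *A two-phase algorithm with ratio $2-\varepsilon$ and an exact program needs a program of size $2^{\Omega(n)}$.*
2. *A two-phase algorithm with ratio $3/2-\varepsilon$ and scale at most $\Lambda$ needs a program of size $2^{\Omega(n/\log^{11}(2\Lambda))}$, provided that $n\ge2c_1\log^{16}(2\Lambda)$.*

*Proof.* Apply Lemma 7, with a fixed $q>4/\varepsilon$, to the string given by Theorem 2 for $\lceil n/2\rceil$ vertices. For the first item take $\Lambda=1$. The string $S^+$ has no $(2-\varepsilon)$-effective function, no vertex of weight zero, and no adjacent vertices of equal color. So the first phase does nothing, and the program must handle $S^+$ itself. Replacing the inputs of the added vertices by 0 turns it into a program for $S$ with the same ratio and scale. Theorem 2 now applies. ∎

## 6 Lower Bound for Exact Programs

The exact algorithm of [2] runs in time $O(n^2+\sum_v\Sigma_v(\deg(v)+\Pi_v))$. In this section we show that pure programs cannot avoid the term $\Pi_v$ at a vertex of degree three.

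**Theorem 4.** *For every $m\ge2$ there is a colored tree with $O(m^2)$ vertices, consisting of three paths that meet at a center, such that $\Sigma_v\le m+O(1)$ for every $v$ and every exact pure program has size at least $3^m/64$.*

In this tree $\Pi_v=3^m$ at the center and $\Pi_v=O(2^m)$ elsewhere, so the algorithm of [2] takes $O(m3^m)$ time.

### 6.1 Tables

A *wall* is a vertex with a color of its own and a very large weight. A *table* with *rows* $Z_1,\dots,Z_j$, which are strings, is the string
$$x\,Z_1\,y\ \ x\,Z_2\,y\ \cdots\ x\,Z_j\,y ,$$
where the colors $x$ and $y$ are used nowhere else. The vertices of these two colors are called *selectors*.

**Observation 4.** *A convex set contains at most $j+1$ selectors of the table. If it contains $j+1$, then for some $i$ they are the $x$'s before $Z_i$ and the $y$'s after $Z_i$. Their hulls then contain every row except $Z_i$.*

Indeed, the $x$-hull and the $y$-hull are disjoint, and if one is empty or the $y$-hull comes first, then at most $j$ selectors are kept. In the case of equality we say that the set *picks* $Z_i$.

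Let $M=120m$. Fix $g_1,\dots,g_M\in\mathbb F_2^m$ such that any $M/3$ of them have rank at least $m-1$. Random vectors have this property with positive probability. There are fewer than $4^m$ two-dimensional subspaces, and by Hoeffding's inequality each is orthogonal to at least $M/3$ of the vectors with probability at most $e^{-M/72}<4^{-m}$.

Consider a straight-line computation that receives $\xi\in\{0,1\}^m$ on $m$ input wires and evaluates the parities $g_1\cdot\xi,\dots,g_M\cdot\xi$ in turn. Each parity takes $m$ steps. The $i$th step consumes the current wire of $\xi_i$ and, if $i>1$, the wire of the partial sum. It produces a new wire for the partial sum and, unless this is the last parity, a new wire for $\xi_i$. A further *reading step* consumes the finished sum and produces nothing. Every wire is consumed once, and at most $m+1$ wires are open between steps.

We make three copies of this computation, which share their $m$ input wires and no others. Each wire is a color. Each step becomes a table with one row for every assignment to the wires it consumes. The row contains

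- one vertex for each consumed wire with value 1;
- one vertex for each produced wire with value 0;
- a *padding* vertex with a color of its own.

The tables of each copy are placed in order along one of three *legs*, starting from the center. The center is a wall, and there is a wall between any two consecutive tables. A vertex separates only open wires and $O(1)$ colors of its own table, so $\Sigma_v\le m+O(1)$.

A *solution* picks one row in every table so that every wire appears in exactly one picked row. For an internal wire, this says that its producer and its consumer agree on its value. For an input wire, it says that the wire has value 1 in exactly one leg. Hence there are $3^m$ solutions, and the inputs of any two legs determine the solution. The *cover of a solution* consists of all vertices except the walls, the picked rows, and the selectors that pick them.

Define positive weights $w^*$ as follows. Wire vertices have weight 2. The padding vertex of a row with $i\le4$ wire vertices has weight $5-i$. Each selector outweighs all the rows together, and each wall outweighs all non-wall vertices together.

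**Lemma 8.** *The optimal covers for $w^*$ are exactly the covers of solutions.*

*Proof.* A heaviest convex set keeps all walls and, by Observation 4, picks a row in every table. It keeps the padding vertices of these rows. Because of the walls, it keeps exactly one vertex of each wire that appears in a picked row. If wire $c$ appears in $j_c$ picked rows, the kept weight is a constant plus $\sum_c(2\min\{1,j_c\}-j_c)$. A term of this sum is 1 if $j_c=1$, and at most 0 otherwise. ∎

### 6.2 Proof of Theorem 4

We count the solutions that can pass through one gate, in the manner of [9, 14].

Fix an exact program. The support of every derivation is a cover, as we see by giving weight 0 to the support and 1 to the rest. Since $w^*$ is positive, the vector of every $w^*$-optimal derivation is therefore the indicator vector of the cover of a solution. Every solution has such a derivation, as we see by making the weights outside its cover very large. Fix one for each solution.

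The padding vertices of the reading steps are called *probes*. The cover of a solution contains exactly one of the two probes of each reading step, and this probe reveals the parity. A set of leaves *sees* a leg if it contains at least $M/3$ probes of this leg. It then leaves at most two possible inputs for that leg. Hence:

> $(\ast)$ A set of leaves that sees two legs is contained in the covers of at most four solutions.

In each fixed derivation, walk down from the root as long as the subtree of some child sees at least two legs. The walk stops at a sum gate. Let $A$ and $B$ be the subtrees at its first and second predecessors, and let $O$ be the rest of the derivation. Then $A\cup B$ sees at least two legs, while $A$ and $B$ see at most one each. Also, every leg is seen by at least one of $A$, $B$ and $O$.

Consider the solutions whose walks stop at the same gate of the program. Corresponding parts of their derivations are interchangeable. By optimality they have equal weights, so every mixture of parts gives the cover of a solution. Fix one of these derivations, $(A_0,B_0,O_0)$, and let $(A,B,O)$ be any of them.

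- If $O_0$ sees two legs, then by $(\ast)$ the mixture $(A,B,O_0)$ gives one of at most four covers. So there are at most four possibilities for the vector of $A\cup B$.
- Otherwise, $A_0$, $B_0$ and $O_0$ see three different legs. Applying $(\ast)$ to $(A,B_0,O_0)$ and to $(A_0,B,O_0)$ leaves at most four possibilities for the vector of $A$, and four for that of $B$.

In both cases the vector of $A\cup B$ takes at most 16 values. By $(\ast)$, each value is consistent with at most four solutions. Thus at most 64 of the $3^m$ walks stop at any gate. ∎

## 7 Hardness of Approximation for Strings

In this section we use tables to prove a bound for all polynomial time algorithms. We rely on the following theorem of Håstad [7]. Fix $\zeta>0$, and consider systems of $m$ linear equations modulo 2, each on exactly three variables. It is NP-hard to distinguish systems in which some assignment violates at most $\zeta m$ equations from those in which every assignment violates at least $(\frac12-\zeta)m$.

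**Theorem 5.** *For every $\varepsilon>0$ it is NP-hard to approximate minimum convex recoloring within $20/19-\varepsilon$, even on strings with unit weights.*

*Proof.* Write each equation as four clauses with three literals each. An assignment falsifies one of these clauses if it violates the equation, and none otherwise. Each clause is a color.

For every variable we form a table with two rows, one for each of its literals. A row has one unit weight vertex for each clause containing its literal. If the variable occurs in $f$ equations, its four selectors have weight $f/2$ each. The tables are separated by walls of weight $10m$.

Suppose that some assignment violates at most $\zeta m$ equations. Pick the rows of its true literals, and keep one vertex of every satisfied clause. The selectors cost $3m/2$ and the clauses cost at most $8m+\zeta m$. So $\mathrm{OPT}\le(9.5+\zeta)m$.

Now suppose that every assignment violates at least $(\frac12-\zeta)m$ equations, and consider a cover that contains no wall. It contains at least two vertices of every clause and at least one selector of every table, for a basic cost of $9.5m$. Let $D$ be the set of variables that lose two or more selectors. Every other variable gets a value from its picked row. Let $m_1$ be the number of equations that meet $D$, and let $m_2$ be the number of other equations that are violated.

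The additional selectors cost at least $m_1/2$. Each of the $m_2$ equations has a clause that loses all three of its vertices. Assigning the variables of $D$ at random shows that $m_1/2+m_2\ge(\frac12-\zeta)m$. Hence $\mathrm{OPT}\ge(10-\zeta)m$, and the gap tends to $20/19$ as $\zeta\to0$.

To obtain unit weights, double all weights and replace each vertex of weight $t$ by $t$ consecutive copies. A maximal convex set keeps all the copies of a vertex or none of them, so the gap is unchanged. ∎

## References

[1] R. Bar-Yehuda, K. Bendel, A. Freund, and D. Rawitz. Local ratio: a unified framework for approximation algorithms. *ACM Computing Surveys*, 36(4), 2004.

[2] R. Bar-Yehuda, I. Feldman, and D. Rawitz. Improved approximation algorithm for convex recoloring of trees. *Theory of Computing Systems*, 43(1), 2008. We refer to the manuscript of November 2005.

[3] R. Bar-Yehuda, G. Kutiel, and D. Rawitz. 1.5-approximation algorithm for the 2-convex recoloring problem. *Discrete Applied Mathematics*, 246, 2018.

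[4] A. Borodin, D. Cashman, and A. Magen. How well can primal-dual and local-ratio algorithms perform? *ACM Transactions on Algorithms*, 7(3), 2011.

[5] S. O. Chan, J. R. Lee, P. Raghavendra, and D. Steurer. Approximate constraint satisfaction requires large LP relaxations. *Journal of the ACM*, 63(4), 2016.

[6] R. Dondi and F. Sikora. The longest run subsequence problem: further complexity results. arXiv:2011.08119, 2020.

[7] J. Håstad. Some optimal inapproximability results. *Journal of the ACM*, 48(4), 2001.

[8] C. Hertrich and M. Stargalla. Tropical circuits with scalar multiplication gates. arXiv:2607.11540, 2026.

[9] M. Jerrum and M. Snir. Some exact complexity results for straight-line computations over semirings. *Journal of the ACM*, 29(3), 1982.

[10] S. Jukna. Notes on Boolean read-$k$ and multilinear circuits. arXiv:2207.08701, 2022.

[11] S. Jukna and H. Seiwert. Approximation limitations of pure dynamic programming. *SIAM Journal on Computing*, 49(1), 2020.

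[12] F. Kammer and T. Tholey. The complexity of minimum convex coloring. *Discrete Applied Mathematics*, 160(6), 2012.

[13] K. Kluk and J. Nederlof. Lower bounds on pure dynamic programming for connectivity problems on graphs of bounded path-width. arXiv:2512.23121, 2025.

[14] B. Komarath, A. Pandey, and C. S. Rahul. Monotone arithmetic complexity of graph homomorphism polynomials. In *49th ICALP*, 2022.

[15] T. Korhonen. Lower bounds on dynamic programming for maximum weight independent set. In *48th ICALP*, 2021.

[16] A. W. Marcus, D. A. Spielman, and N. Srivastava. Interlacing families IV: bipartite Ramanujan graphs of all sizes. *SIAM Journal on Computing*, 47(6), 2018.

[17] S. Moran and S. Snir. Efficient approximation of convex recolorings. *Journal of Computer and System Sciences*, 73(7), 2007.

[18] S. Moran and S. Snir. Convex recolorings of strings and trees: definitions, hardness results and algorithms. *Journal of Computer and System Sciences*, 74(5), 2008.

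[19] O. Ponta, F. Hüffner, and R. Niedermeier. Speeding up dynamic programming for some NP-hard graph recoloring problems. In *5th TAMC*, 2008.

[20] D. Sankoff. Minimal mutation trees of sequences. *SIAM Journal on Applied Mathematics*, 28, 1975.

[21] L. G. Valiant, S. Skyum, S. Berkowitz, and C. Rackoff. Fast parallel computation of polynomials using few processors. *SIAM Journal on Computing*, 12(4), 1983.
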